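\documentclass[a4paper,onecolumn]{IEEEtran}

\usepackage{amsfonts, amssymb, amsthm, amsmath}

\newcommand{\amp}{\mathsf{A}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Emin}{\mathcal{E}_{\textnormal{min}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\renewcommand{\d}{\,\textnormal{d}}
\newcommand{\I}[1]{\operatorname{I}\{#1\}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Exact Energy Needed to Send One Bit, or Finitely Many, on the
Peak-Limited Poisson Channel with Dark Current and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
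\maketitle

\begin{abstract}
We study the continuous-time Poisson channel with noiseless feedback, peak
power $\amp$, dark current $\lambda_0>0$, and no limit on the delay. We show
that the least average number of photons with which an equiprobable bit can
be sent reliably is $a+1/\bigl(2-2a\ln(1+1/a)\bigr)$, where
$a=\lambda_0/\amp$. The half photon of Asoodeh, Lapidoth, and Wang is the
limit $a\to0$. We also find the least energy for reliable transmission of any
finite number of messages with any prior. It is attained by letting only the
second most likely message transmit. For one equiprobable bit we find the
least energy at every probability of error.
\end{abstract}

\section{Introduction}

In the Poisson model of direct-detection optical communication, the receiver
observes a counting process $Y(\cdot)$ whose intensity is the sum of the
input $x(t)$ and a dark current $\lambda_0$. The input obeys the peak-power
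constraint
\begin{equation}
  0\le x(t)\le \amp .
\end{equation}

A message $D\in\{0,\ldots,\MM-1\}$, where $\MM\ge2$, is drawn from a prior
$\bp$ with positive entries and is sent during an interval $[0,\TT]$.
Feedback is modeled as in \cite{ALW}: given $D=m$, the output has intensity
$X_m(t)+\lambda_0$ with respect to some history to which it is adapted, and
$X_m$ is a progressive process with values in $[0,\amp]$
\cite[Ch.~II]{Bremaud}. The decoder guesses $D$ from
$\{Y(t),\,0\le t\le\TT\}$. We write $P_e$ for its average probability of
error. The average transmitted energy, measured in photons, is
\begin{equation}
  \En=\sum_m p_m\,\E\biggl[\int_0^{\TT}X_m(t)\d t\biggm|D=m\biggr].
\end{equation}

Let $\Emin(\bp,\eps)$ be the infimum of the numbers $E$ such that, for every
$\eps'>\eps$, some scheme of some finite duration has $\En\le E$ and
$P_e<\eps'$. Reliable transmission corresponds to $\eps=0$. For an
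equiprobable bit we write $\Emin(\eps)$, and we abbreviate $\Emin(0)$ to
$\Emin$.

Asoodeh, Lapidoth, and Wang \cite{ALW} proved that $\Emin=1/2$ if there is no
dark current or no peak-power constraint, and that $\MM$ equiprobable
messages then cost $(\MM-1)/\MM$. In both cases one count can settle the
message. This is no longer so when
\[
  \lambda_0>0\quad\text{and}\quad 0<\amp<\infty,
\]
because a count then changes the odds by only a bounded factor. This is the
case that we solve, and we assume it throughout.

\section{Main Results}

Define the positive constants
\begin{equation}
  a=\frac{\lambda_0}{\amp},\qquad \delta=\ln\Bigl(1+\frac1a\Bigr),\qquad
  \kappa=1-a\delta,\qquad C=(a+1)\delta-1 .
\end{equation}
We shall often use the identity $ae^\delta=a+1$.

\begin{theorem}\label{thm:bit}
With feedback, peak power $\amp$, and dark current $\lambda_0=a\amp$, an
equiprobable bit costs
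\begin{equation}\label{eq:bit}
  \Emin=a+\frac{1}{2\bigl(1-a\ln(1+1/a)\bigr)} .
\end{equation}
\end{theorem}

For more messages we need a random variable. Let $W=U_1+\cdots+U_N$, where
the $U_i$ are uniform on $[0,\delta]$, where $\Pr[N=n]=\kappa(1-\kappa)^n$ for
$n\ge0$, and where all these variables are independent. This is the
stationary waiting time in an M/D/1 queue with arrival rate $a$ and service
time $\delta$. Let $W_0,\ldots,W_{\MM-1}$ be independent copies of $W$, and
for $\bz,\bl\in[0,\infty)^{\MM}$ define
\begin{equation}\label{eq:V}
  \varphi(\bz)=\sum_m z_m-\max_m z_m,\qquad
  V(\bl)=\frac1\kappa\,
  \E\bigl[\varphi\bigl(\ell_0e^{W_0},\ldots,\ell_{\MM-1}e^{W_{\MM-1}}\bigr)\bigr].
\end{equation}

\begin{theorem}\label{thm:M}
For every $\MM\ge2$ and every prior $\bp$,
\begin{equation}\label{eq:M}
  \Emin(\bp,0)=V(\bp)<\infty .
\end{equation}
For equiprobable messages and fixed $a$, as $\MM\to\infty$,
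\begin{equation}\label{eq:largeM}
  \Emin(\bp,0)=\frac1C\Bigl(\ln\MM+\ln\frac\kappa C+\gamma-1
  +\frac{(a+1)\delta^2}{2C}\Bigr)+o(1),
\end{equation}
where $\gamma$ is Euler's constant.
\end{theorem}

The next theorem gives the whole tradeoff between energy and error for one
equiprobable bit.

\begin{theorem}\label{thm:eps}
Let $\MM=2$ and $\Psi(x)=V(1,e^x)/(1+e^x)$. For $K>0$ put
\[
  s=\min\{K,(\delta-K)^+\},\qquad
  q=\frac{e^{-as}+e^{-(a+1)s}}{2},\qquad
  \eps_K=\frac{1-e^{-as}}{2}+\frac{q}{1+e^K}.
\]
Then
\begin{equation}\label{eq:eps}
  \Emin(\eps_K)=\frac{1-e^{-(a+1)s}}{2(a+1)}+q\bigl(\Psi(s)-\Psi(K)\bigr).
\end{equation}
In particular, $\Emin(\eps)=\Emin-V(\eps,1-\eps)$ for $0<\eps\le a/(2a+1)$.
\end{theorem}

Since $\eps_K$ is continuous in $K$, with limits $1/2$ at zero and $0$ at
infinity, \eqref{eq:eps} covers every $\eps\in(0,1/2)$. The last statement of
the theorem is the case $K\ge\delta$.

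We prove \eqref{eq:M} in Sections~\ref{sec:balance}--\ref{sec:converse}.
Sections~\ref{sec:bit}, \ref{sec:eps}, and~\ref{sec:large} prove
\eqref{eq:bit}, \eqref{eq:eps}, and \eqref{eq:largeM}.
Section~\ref{sec:binary} extends \eqref{eq:M} to a class of discrete-time
channels.

\section{An Energy Balance}\label{sec:balance}

A change of the time unit does not affect the energy, so we take $\amp=1$ and
$\lambda_0=a$.

We use two standard facts \cite[Chs.~II, III, and~VI]{Bremaud}. First, the
intensity of $Y$ with respect to its own history is a predictable version of
the conditional mean of the original intensity. This projection preserves the
energy and the peak constraint, so we may assume that each $X_m$ is a
predictable $[0,1]$-valued functional of the output. Second, let $Q$ be the
law of a Poisson process of rate $a$, let $t_1<t_2<\cdots$ be the times of the
counts, and put
\begin{equation}
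  L_m(t)=p_m\exp\Bigl(-\int_0^tX_m(u)\d u\Bigr)
  \prod_{t_i\le t}\Bigl(1+\frac{X_m(t_i)}{a}\Bigr).
\end{equation}
Then $L_m(t)/p_m$ is the density with respect to $Q$ of the output on $[0,t]$
given $D=m$. Hence the posterior is $\bPi(t)=\bL(t)/\sum_mL_m(t)$, and
\begin{equation}\label{eq:Q}
  \En=\E_Q\biggl[\int_0^{\TT}\sum_mX_m(t)L_m(t)\d t\biggr],\qquad
  \E_Q[F(\bL(\TT))]=\E[F(\bPi(\TT))]
\end{equation}
for every $F\ge0$ that is homogeneous of degree one. The maximum a posteriori
(MAP) decoder has $P_e=\E[\varphi(\bPi(\TT))]$.

Call $F\colon[0,\infty)^{\MM}\to[0,\infty)$ a \emph{potential} if it is
continuous, concave, homogeneous of degree one, and supermodular. The last
property means that $F(\by\vee\bz)+F(\by\wedge\bz)\ge F(\by)+F(\bz)$. By
induction it gives
\begin{equation}\label{eq:super}
  F\Bigl(\bl+\sum_m\eta_m\be_m\Bigr)-F(\bl)\ge
  \sum_m\bigl(F(\bl+\eta_m\be_m)-F(\bl)\bigr)
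\end{equation}
whenever the $\eta_m$ are all nonnegative or all nonpositive. Here the $\be_m$
are the unit vectors. For $\bl$ with positive entries define
\begin{equation}
  \G_mF(\bl)=a\Bigl(F\bigl(\bl+\tfrac{\ell_m}{a}\be_m\bigr)-F(\bl)\Bigr)
  -\ell_m\,\partial_m^-F(\bl),
\end{equation}
where $\partial_m^-$ is the left partial derivative. This is the drift of
$F(\bL)$ under $Q$ when message $m$ alone transmits, at full power.

\begin{lemma}\label{lem:balance}
Let $F$ be a potential with $\G_mF(\bl)\ge-\ell_m$ for all $m$ and $\bl$. Then
every scheme satisfies
\begin{equation}\label{eq:balance}
  \En\ge F(\bp)-\E[F(\bPi(\TT))].
\end{equation}
Equality holds if, at almost every $t$, the vector
$(X_0(t),\ldots,X_{\MM-1}(t))$ is either zero or a unit vector $\be_m$ for
which $\G_mF(\bL(t))=-L_m(t)$.
\end{lemma}

\begin{proof}
Being concave, $F$ is locally Lipschitz on the open orthant and has one-sided
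directional derivatives there. So along every path
\[
  F(\bL(\TT))-F(\bp)=\int_0^{\TT}B(t)\d t+\int_0^{\TT}J(t)\d Y(t).
\]
Here, with $\bL=\bL(t-)$ and $\by=\sum_mX_m(t)L_m\be_m$, the term $B(t)$ is the
derivative of $F$ at $\bL$ in the direction $-\by$, and
$J(t)=F(\bL+\by/a)-F(\bL)$. Both $F(\bL)$ and $|J|$ are at most a constant
times $\sum_mL_m$, whose $Q$-mean is one. All terms are therefore integrable,
and since $J$ is predictable,
\[
  \E_Q[F(\bL(\TT))]-F(\bp)=\E_Q\biggl[\int_0^{\TT}\bigl(B(t)+aJ(t)\bigr)\d t\biggr].
\]
The directional derivative of a concave function is superadditive and
positively homogeneous in the direction, so
$B\ge-\sum_mX_mL_m\partial_m^-F(\bL)$. By \eqref{eq:super}, and then by
concavity and $0\le X_m\le1$,
\[
  J\ge\sum_m\Bigl(F\bigl(\bL+X_m\tfrac{L_m}{a}\be_m\bigr)-F(\bL)\Bigr)
  \ge\sum_mX_m\Bigl(F\bigl(\bL+\tfrac{L_m}{a}\be_m\bigr)-F(\bL)\Bigr).
\]
Thus $B+aJ\ge\sum_mX_m\G_mF(\bL)\ge-\sum_mX_mL_m$, and \eqref{eq:Q} gives
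\eqref{eq:balance}. Under the stated condition each of these inequalities is
an equality.
\end{proof}

\begin{lemma}\label{lem:V}
The function $V$ is a symmetric potential that vanishes at the unit vectors,
and
\begin{equation}\label{eq:GV}
  \G_mV(\bl)=-\ell_m\Pr\Bigl[\ell_m\le\max_{j\ne m}\ell_je^{W_j}\Bigr].
\end{equation}
In particular $\G_mV(\bl)\ge-\ell_m$, with equality if
$\ell_m\le\max_{j\ne m}\ell_j$.
\end{lemma}

\begin{proof}
The function $\varphi$ is symmetric, nondecreasing, concave, and homogeneous.
It is supermodular because $\max(\by\vee\bz)$ is the larger of $\max\by$ and
$\max\bz$, while $\max(\by\wedge\bz)$ is at most the smaller. These properties
pass to $V$. Since $a\int_0^\delta e^{u/2}\d u<a\int_0^\delta e^u\d u=1$,
\[
  \E[e^{W/2}]=\kappa\sum_{n\ge0}\Bigl(a\int_0^\delta e^{u/2}\d u\Bigr)^n<\infty .
\]
The bound $0\le\varphi(\bz)\le\sum_{i<j}\sqrt{z_iz_j}$ now shows that $V$ is
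finite, continuous, and zero at the unit vectors.

Conditioning on whether $N=0$, we obtain for bounded measurable $\psi$
\begin{equation}\label{eq:PK}
  \E[\psi(W)]=\kappa\,\psi(0)+a\,\E\biggl[\int_0^\delta\psi(W+u)\d u\biggr].
\end{equation}
Fix $m$, let $b=\max_{j\ne m}\ell_je^{W_j}$, and let
$g(w)=\min\{\ell_me^w,b\}$. The value of $\varphi$ in \eqref{eq:V} is $g(W_m)$
plus a nonnegative term that involves neither $\ell_m$ nor $W_m$. Difference
quotients in $\ell_m$ are nonnegative and monotone, so we may take the left
derivative under the expectation. This gives
\[
  \kappa\,\G_mV(\bl)=\E\bigl[a\bigl(g(W_m+\delta)-g(W_m)\bigr)-g'_-(W_m)\bigr].
\]
Apply \eqref{eq:PK}, conditionally on $b$, to $\psi=g'_-$. The right-hand side
becomes $-\kappa\,\E[g'_-(0)]=-\kappa\,\ell_m\Pr[\ell_m\le b]$, which proves
\eqref{eq:GV}. The last claim holds because $W_j\ge0$.
\end{proof}

\section{Coding Scheme}\label{sec:scheme}

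At time zero, after each count, and at each integer time, rank the messages by
their posterior probabilities, breaking ties by index. The message in second
place is \emph{active} until the next ranking. The encoder sends full power
while the true message is active, and zero otherwise. The decoder uses the
MAP rule at time $\TT$.

Between rankings, $L_m$ decreases for the active message and is constant for
the others. The active message is therefore never strictly in the lead, and
Lemmas~\ref{lem:balance} and~\ref{lem:V} give, for every $\TT$,
\begin{equation}\label{eq:direct}
  \En=V(\bp)-\E[V(\bPi(\TT))]\le V(\bp).
\end{equation}

This bound also forces the error to vanish. Let
$P_e(n)=\E[\varphi(\bPi(n))]$. Given the output up to the integer time $n$, the
message chosen at that time is the true one with probability at least
$\varphi(\bPi(n))/(\MM-1)$. If it is, the encoder sends full power at least
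until the next count or time $n+1$, whichever comes first. The average energy
spent in $(n,n+1]$ is thus at least
\[
  \frac{P_e(n)}{\MM-1}\int_0^1e^{-(a+1)t}\d t .
\]
By \eqref{eq:direct} these quantities have a finite sum. Hence $P_e(n)\to0$,
and $\Emin(\bp,0)\le V(\bp)$.

\section{Converse}\label{sec:converse}

Take any encoder and decoder. Permute the entries of $\bPi(\TT)$ so that the
guessed message comes first and the others follow in uniformly random order.
This does not change $V(\bPi(\TT))$, and the permuted vector has mean
$\bigl(1-P_e,\frac{P_e}{\MM-1},\ldots,\frac{P_e}{\MM-1}\bigr)$.
Lemmas~\ref{lem:balance} and~\ref{lem:V} and Jensen's inequality give
\begin{equation}\label{eq:fano}
  \En\ge V(\bp)-V\Bigl(1-P_e,\frac{P_e}{\MM-1},\ldots,\frac{P_e}{\MM-1}\Bigr).
\end{equation}
As $P_e\to0$ the last term tends to $V(\be_0)=0$. Thus
$\Emin(\bp,0)\ge V(\bp)$, and \eqref{eq:M} is proved.

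\section{Sending One Bit}\label{sec:bit}

Let $\MM=2$ and $v(x)=V(e^x,1)$, so that $\Emin=v(0)/2$. By Lemma~\ref{lem:V},
\begin{equation}\label{eq:ode}
  v'(x)=a\bigl(v(x+\delta)-v(x)\bigr)+e^x,\qquad x\le0 .
\end{equation}
The lemma gives this for the left derivative. Since $v$ is locally Lipschitz
and the right-hand side is continuous, $v$ is continuously differentiable for
$x<0$. Integrating up to $-\delta$ and using $v(-\infty)=0$, we get
\begin{equation}\label{eq:flux}
  \Lambda(v)=-e^{-\delta},\qquad\text{where}\quad
  \Lambda(v)=a\int_{-\delta}^0v(x)\d x-v(-\delta).
\end{equation}

Symmetry and homogeneity give $v(x)=e^xv(-x)$. On $[-\delta,0]$ we may
therefore rewrite \eqref{eq:ode} as
\begin{equation}\label{eq:reflect}
  v'(x)=(a+1)e^x\,v(-x-\delta)-a\,v(x)+e^x ,
\end{equation}
which involves only values in that interval. Substitution shows that, for
every real $\sigma$, this equation is solved by
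\begin{equation}
  h_\sigma(x)=ax(1-e^x)+\kappa e^x+\sigma(1+e^x).
\end{equation}
Indeed, both sides equal $a-axe^x+(\kappa+\sigma-a)e^x$. Choose $\sigma$ so
that $\Delta=v-h_\sigma$ vanishes at $-\delta/2$. On $[-\delta,0]$ we have
$|\Delta'(x)|\le(a+1)|\Delta(-x-\delta)|+a|\Delta(x)|$. Gronwall's inequality,
applied to $|\Delta(-\delta/2+t)|+|\Delta(-\delta/2-t)|$, shows that
$v=h_\sigma$ on $[-\delta,0]$.

It remains to find $\sigma$. The functional $\Lambda$ maps the functions $1$,
$e^x$, $x$, and $xe^x$ to $-\kappa$, $0$, $\delta-a\delta^2/2$, and
$a\delta-e^{-\delta}$, respectively. Hence \eqref{eq:flux} reads
\[
  \kappa\sigma=a\delta-\frac{(a\delta)^2}{2}-a^2\delta+a
  =\frac{1-\kappa^2}{2}+a\kappa .
\]
Therefore $v(0)=\kappa+2\sigma=2a+1/\kappa$, which proves
Theorem~\ref{thm:bit}.

\section{Sending One Bit with Errors}\label{sec:eps}

In this section $\bp=(1/2,1/2)$, and $E_K$ denotes the right-hand side of
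\eqref{eq:eps}.

\subsection{Direct Part}

Under the scheme of Section~\ref{sec:scheme}, the process
$Z(t)=|\ln(L_0(t)/L_1(t))|$ starts at zero, grows at unit rate, and moves from
$z$ to $|z-\delta|$ at a count. Stop all transmission at the first time $\tau$
at which $Z\ge K$. The posterior is constant from then on. We have
$\Pr[\tau>n]\le(1+e^K)P_e(n)\to0$, so $\tau$ is almost surely finite.

If $s>0$ and the first count occurs at a time $t\le s$, it moves $Z$ to
$\delta-t\ge K$. Transmission stops, and the decoder guesses the message that
was active first. The probability that this happens and the guess is wrong is
$(1-e^{-as})/2$. The average energy spent in $[0,s]$ is
$\frac12\int_0^se^{-(a+1)t}\d t$.

With the remaining probability $q$ there is no count in $[0,s]$, and $Z(s)=s$.
In this case $Z(\tau)=K$ exactly. This is clear if $s=K$. If $s<K$, it holds
because $z\mapsto|z-\delta|$ maps $(s,K)$ into $[s,K)$. As $\TT\to\infty$, this
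case contributes $q/(1+e^K)$ to the probability of error. The equality in
\eqref{eq:direct} also holds for the stopped scheme, so the average energy
spent in $(s,\TT]$ is $\E[V(\bPi(s))-V(\bPi(\TT))]$. This tends to
$q(\Psi(s)-\Psi(K))$.

Thus the energy increases to $E_K$ and the probability of error tends to
$\eps_K$. Hence $\Emin(\eps_K)\le E_K$.

\subsection{Converse Part}

If $K\ge\delta$, then $\eps_K=1/(1+e^K)$ and $E_K=V(\bp)-V(1-\eps_K,\eps_K)$.
The function $\eps\mapsto V(1-\eps,\eps)$ is continuous, concave, and symmetric
about $1/2$, hence nondecreasing on $[0,1/2]$. The converse then follows from
\eqref{eq:fano}.

Now let $K<\delta$, so that $0<s\le\delta-K$. We construct another potential.
Put
\begin{equation}
  f(x)=\begin{cases}
    ce^x, & x\le-K,\\
    h_\sigma(x), & -K<x\le-s,\\
    c+e^x/(a+1)-\theta e^{-ax}, & -s<x\le0,
  \end{cases}
\end{equation}
and $f(x)=e^xf(-x)$ for $x>0$. Thus $f=c$ on $[K,\infty)$. The constants are
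chosen as follows.
\begin{itemize}
\item If $K>\delta/2$, take $\sigma=a(1+K-e^{-K})$, which makes
  $h_\sigma'(-K)=h_\sigma(-K)$. Choose $c$ and $\theta$ to make $f$ continuous.
\item If $K\le\delta/2$, the middle piece is absent. Take $c=1/(a+1-ae^K)$, and
  choose $\theta$ to make $f$ continuous. Here $0<c\le2$, because
  $ae^K\le\sqrt{a(a+1)}\le a+1/2$.
\end{itemize}

The function $f$ satisfies the equation in \eqref{eq:ode} on the last piece,
where $f(x+\delta)=c$. It also does so on the middle piece, by
\eqref{eq:reflect}, because $(-K,-s)$ is invariant under $x\mapsto-x-\delta$.
The right-hand side of the equation is continuous, so $f'$ is continuous at
$-s$ when $s<K$. Our choice of $\sigma$ or $c$ makes $f'$ continuous at $-K$.
Hence $f$ is continuously differentiable away from zero, and its left
derivative satisfies the equation on all of $[-K,0]$.

Define a signed measure $\nu$ by $\nu([x,\infty))=e^{-x}f'_-(x)$. It is
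supported on $[-K,K]$, has total mass $c$, and satisfies
\begin{equation}\label{eq:mix}
  f(x)=\int\min\{e^x,e^u\}\,\nu(\mathrm{d}u).
\end{equation}
Apart from a possible atom at zero, it has the density
$\rho(x)=e^{-x}(f'(x)-f''(x))$, and $\rho(x)=e^{-x}\rho(-x)$. We claim that,
almost everywhere,
\begin{equation}\label{eq:density}
  \rho\ge0,\qquad\text{and}\qquad\rho(x)\le2a\ \text{ for }x>0 .
\end{equation}
For $s<|x|<K$ we have $\rho(x)=a(1+e^{-x})$, so the claim holds there. For
$0<x<s$ we have $\rho(x)=a(a+1)\theta e^{ax}$. It thus suffices to show that
$0<\rho(s-)\le2a$ or, equivalently, that $0<\rho(-s+)\le2ae^s$. Differentiating
the equation for $f$ gives, on both pieces of $(-K,0)$,
\[
  \rho(x)=e^{-x}\bigl((a+1)f'(x)-af'(x+\delta)\bigr)-1 .
\]
If $K>\delta/2$, this expression is continuous at $-s$, so
$\rho(-s+)=a(1+e^s)$. If $K\le\delta/2$, it gives
$\rho(-s+)=(a+1)c-1=ace^s$. In both cases \eqref{eq:density} follows.

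Let $k(t)=(a+1-ae^t)^+$ for $t\ge0$. This function is nonincreasing, $k(0)=1$,
and
\[
  \int_0^\infty k(t)\d t=C\le\frac1{2a},
\]
by the inequality $(1+y)\ln(1+y)-y\le y^2/2$ at $y=1/a$. From \eqref{eq:mix},
\[
  \Gamma(x):=e^{-x}\Bigl(f'_-(x)-a\bigl(f(x+\delta)-f(x)\bigr)\Bigr)
  =\int_{[x,\infty)}k(u-x)\,\nu(\mathrm{d}u).
\]
We know that $\Gamma=1$ on $[-K,0]$. At $x=0$ this and \eqref{eq:density} give
$\nu(\{0\})\ge1-2aC\ge0$, so $\nu$ is a nonnegative measure. For $x>0$ we have
$\Gamma(x)\le2aC\le1$. For $x<-K$ the monotonicity of $k$ gives
$\Gamma(x)\le\Gamma(-K)=1$.

Now define
\[
  F(\ell_0,\ell_1)=\int\min\{\ell_0,\ell_1e^u\}\,\nu(\mathrm{d}u).
\]
As a mixture of potentials, $F$ is a potential. It is symmetric because
$f(x)=e^xf(-x)$. Therefore
\[
  \G_mF(\bl)=-\ell_m\,\Gamma\bigl(\ln(\ell_m/\ell_{1-m})\bigr)\ge-\ell_m,
\]
with equality when $e^{-K}\le\ell_m/\ell_{1-m}\le1$. Moreover $F\le c\varphi$,
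with equality when $|\ln(\ell_0/\ell_1)|\ge K$. By Lemma~\ref{lem:balance},
every scheme satisfies $\En+cP_e\ge F(\bp)$. The stopped scheme meets the
lemma's condition for equality, and letting $\TT\to\infty$ gives
$E_K+c\,\eps_K=F(\bp)$. Every scheme thus has $\En\ge E_K-c(P_e-\eps_K)$. Hence
$\Emin(\eps_K)\ge E_K$, and Theorem~\ref{thm:eps} is proved.

\section{Sending $\log_2\MM$ Bits for Large $\MM$}\label{sec:large}

The measure $\omega(\mathrm{d}x)=\kappa^{-1}e^x\Pr[W\in\mathrm{d}x]$ is the sum
of the convolution powers, from the zeroth on, of the probability density
$ae^u\I{0\le u\le\delta}$. This density has mean $C$ and second moment
$\mu_2=(a+1)\delta^2-2C$. The renewal theorem for a nonlattice law with finite
variance \cite[Ch.~XI, Sec.~3]{Feller} states that
\[
  \omega([0,x])=\frac xC+\frac{\mu_2}{2C^2}+o(1),\qquad x\to\infty .
\]
Put $H(t)=\Pr[e^W>t]$ and $\beta=\kappa/C$. With $x=\ln t\to\infty$ it follows
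that
\begin{align}
  tH(t)&=\kappa\int_0^\infty e^{-y}\,\omega\bigl((x,x+y]\bigr)\d y\to\beta,
  \label{eq:tail}\\
  \int_0^tH(u)\d u&=\kappa\,\omega([0,x])+tH(t)
  =\beta\Bigl(\ln t+\frac{(a+1)\delta^2}{2C}\Bigr)+o(1).\label{eq:trunc}
\end{align}

We have $\varphi(\bz)=\int_0^\infty(\#\{m:z_m>t\}-1)^+\d t$. For the uniform
prior this gives
\begin{align*}
  \kappa V(\bp)&=\frac1{\MM}\int_0^\infty
  \bigl(\MM H(t)-1+(1-H(t))^{\MM}\bigr)\d t\\
  &=\int_0^{\MM}H(t)\d t+\int_0^\infty
  \bigl(\MM H(\MM y)\I{y>1}-1+(1-H(\MM y))^{\MM}\bigr)\d y .
\end{align*}
The last integrand is at most $1$ in absolute value for $y\le1$. For $y>1$ it
lies between $0$ and $(\MM H(\MM y))^2/2$, which by \eqref{eq:tail} is at most
a constant times $y^{-2}$. By dominated convergence and the substitution
$z=\beta/y$, the last integral tends to
\[
  \beta\int_0^\infty\frac{z\I{z<\beta}-1+e^{-z}}{z^2}\d z
  =\beta(\ln\beta+\gamma-1).
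\]
The evaluation uses integration by parts and
$\gamma=\int_0^1\frac{1-e^{-z}}{z}\d z-\int_1^\infty\frac{e^{-z}}{z}\d z$.
Together with \eqref{eq:trunc} this gives \eqref{eq:largeM} and completes the
proof of Theorem~\ref{thm:M}.

\section{Binary-Input Channels}\label{sec:binary}

The argument is not tied to Poisson statistics. Consider a discrete-time
memoryless channel with noiseless feedback, in which input $0$ is free and
input $1$ costs one unit. Let $P_0$ and $P_1$ be the corresponding output laws.

\begin{theorem}
Suppose that $P_1\ne P_0$ and that $P_1$ is absolutely continuous with respect
to $P_0$. Let $R,R_1,R_2,\ldots$ be independent and distributed as
$\mathrm{d}P_1/\mathrm{d}P_0$ under $P_0$. Let $\xi=\sup_{n\ge0}R_1\cdots R_n$,
and let $\xi_0,\ldots,\xi_{\MM-1}$ be independent copies of $\xi$. Then the
least average cost at which a message with prior $\bp$ can be sent reliably,
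with no limit on the delay, is
\[
  \tilde V(\bp)=
  \frac{\E[\varphi(p_0\xi_0,\ldots,p_{\MM-1}\xi_{\MM-1})]}{\E[(1-R\xi)^+]} .
\]
\end{theorem}

\begin{proof}
The maximal inequality for nonnegative martingales gives $\Pr[\xi>t]\le1/t$, so
$\E[\sqrt\xi]<\infty$. Also, $\xi$ has the law of $\max\{1,R\xi\}$. The
denominator, which we call $\tilde\kappa$, is positive: otherwise $R\xi$ would
have the law of $\xi$, although $\E[\sqrt R]<1$. As in Lemma~\ref{lem:V},
$\tilde V$ is a symmetric potential that vanishes at the unit vectors. With
$g(z)=\min\{\ell_mz,\max_{j\ne m}\ell_j\xi_j\}$,
\[
  \E\bigl[\tilde V(\bl+(R-1)\ell_m\be_m)\bigr]-\tilde V(\bl)
  =-\frac1{\tilde\kappa}\,\E\bigl[\bigl(g(1)-g(R\xi_m)\bigr)\I{R\xi_m<1}\bigr]
  \ge-\ell_m,
\]
and equality holds if $\ell_m\le\max_{j\ne m}\ell_j$.

Let $Q$ make the outputs independent with law $P_0$. Let $X_m$ be the
probability that the next input is $1$, given $D=m$ and the past outputs. A
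channel use multiplies the weighted likelihood $L_m$ by $1+X_m(R-1)$, with the
same $R$ for all $m$, so all the increments have the same sign. By
\eqref{eq:super}, concavity, and the last display, the conditional $Q$-mean of
the increment of $\tilde V(\bL)$ is at least $-\sum_mX_mL_m$. Summing over the
channel uses gives \eqref{eq:balance} for $\tilde V$, and the converse follows
as in Section~\ref{sec:converse}.

Equality holds if at each use the message in second place sends $1$ and the
others send $0$. The total cost of this scheme is thus at most
$\tilde V(\bp)$. Use $n+1$ costs at least $P_e(n)/(\MM-1)$ on average, so
$P_e(n)\to0$.
\end{proof}

\section{Discussion}

As $a\to0$, Theorem~\ref{thm:bit} gives
$\Emin=\frac12+\frac a2\ln\frac1a+O(a)$. The half photon of \cite{ALW} is
thus approached in the limit, and it suffices for no $a>0$. The follow-up
\cite{Asoodeh} reports a variable-length scheme with a prescribed error
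probability under a peak constraint. We know of no earlier exact value when
the peak constraint and the dark current are both present.

By the capacity formula of Kabanov \cite{Kabanov} and Davis \cite{Davis}, the
constant $C$ is the capacity per photon in nats, with or without feedback.
Together with \cite{ALW} this gives the lower bound
$\Emin\ge\max\{1/2,(\ln2)/C\}$. At $a=0.1$ and $a=1$ the bound is $0.5$ and
about $1.79$, whereas the true values are about $0.76$ and $2.63$. As
$a\to\infty$, a lone bit costs $1/\ln2$ times as much as a bit in a long
message. On the infinite-bandwidth Gaussian channel, feedback removes this
penalty \cite{Turin}, \cite{PPV}. Also, one photon pays for any number of bits
in the setting of \cite{ALW}, while for $a>0$ the cost grows like
$(\ln\MM)/C$, and \eqref{eq:largeM} supplies the constant term.

Several of our tools are classical. The representation of $W$ is the
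Pollaczek--Khinchine formula \cite{Feller}, by which $e^W$ is also distributed
as the all-time maximum of the likelihood ratio of a wrong message that stays
active forever. Value functions were expressed through such maxima in optimal
stopping by Darling, Liggett, and Taylor \cite{DLT}, and through the related
ladder variables in bandit problems by Kaspi and Mandelbaum \cite{KM}.
Lemma~\ref{lem:balance} is a verification argument of the usual kind in
stochastic control, and \eqref{eq:fano} imitates Fano's inequality. The
piecewise construction in Section~\ref{sec:eps} is in the spirit of the
solution of the sequential test between two fixed Poisson intensities by Peskir
and Shiryaev \cite{PS}. Switching a control whenever the more likely hypothesis
changes also occurs in Dolinar's receiver \cite{Dolinar}. What is specific to
the present problem is the potential \eqref{eq:V}. Its concavity and
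supermodularity show that nothing is gained from intermediate power levels or
from letting several messages transmit together.

We have not determined $\Emin(\bp,\eps)$ for $\eps>0$ beyond the equiprobable
bit. For other priors and for $\MM>2$, \eqref{eq:fano} provides a lower bound.

\end{document}
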